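\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\mub}{\boldsymbol\mu}
\newcommand{\xib}{\boldsymbol\xi}
\newcommand{\fb}{\mathbf f}
\newcommand{\rb}{\mathbf r}
\newcommand{\wb}{\mathbf w}
\newcommand{\vb}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Regret for Multi-Objective Linear Contextual Bandits:\\
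Sampled Trade-offs Are Free, Adversarial Trade-offs Cost $L^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear contextual bandits with $L$ objectives, $K$ arms, horizon $T$ and adversarial contexts in dimension $d$. Park, Ann and Oh stated an effective Pareto regret bound of $\widetilde O(d^{3/2}\sqrt T)$ for their Thompson Sampling algorithm \texttt{MOL-TS}. We show that this bound fails when there are many arms, and we replace it with minimax bounds for a stronger criterion, the regret under the trade-off used in each round. Let $\kappa=\min\{K,d\}$. If the weights of the objectives are drawn from a fixed distribution, an algorithm that samples one model per round has regret $\widetilde O(\sqrt{dT}\min\{(\kappa\log K)^{1/4},\sqrt d\})$, with no dependence on $L$. If an adversary chooses the weights, the minimax regret for $T\gtrsim d^2$ is $\sqrt{dT}\min\{(\kappa L)^{1/4},\sqrt d\}$, up to factors logarithmic in $K,L,T$. For $K\le d$, a deterministic algorithm attains this rate while letting a user pick any arm of its estimated Pareto front, according to nonlinear utilities that are never revealed.
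\end{abstract}

\section{Introduction}

In a multi-objective bandit every pull returns several rewards, and the arms are only partially ordered \cite{drugan}. The learner may commit to a scalarization, or may try to stay close to the Pareto front. Park, Ann and Oh \cite{park} follow the second route for linear rewards and adversarial contexts. They introduce the \emph{effective Pareto regret}, which compares the played arm with mixtures of arms. Their algorithm \texttt{MOL-TS} draws $O(L\log L)$ Gaussian parameters per round and plays uniformly from the resulting effective Pareto front. Their main theorem states a regret of $\widetilde O(d^{3/2}\sqrt T)$, with logarithmic dependence on $L$ and none on $K$.

Some care is needed in deciding what a better theorem should say. Pareto regret is at most the regret in any one objective (see also \cite{xu}). One can therefore discard $L-1$ objectives and run the recent minimax algorithm of Jin \cite{jin}, whose regret is $\widetilde O(K^{1/4}\sqrt{dT})$ for $K\le d$. Such a learner serves only one end of the front. The argument in \cite{park} aims at more: it passes through the regret under the weight vector $\wb_t$ that supports the played arm, and this vector changes from round to round. We call this quantity the \emph{utility regret}. It dominates both Pareto regrets, and discarding objectives does not control it.

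Existing methods bound the utility regret in two ways. Upper confidence bounds give $\widetilde O(d\sqrt T)$ \cite{abbasi,lu}. If $\wb_t$ is known before the arm is chosen, Jin's algorithm on the features $\wb_t\otimes x_{t,a}$ gives $\widetilde O(K^{1/4}\sqrt{dLT})$. We show that both can be improved by polynomial factors, and we determine the optimal rate (Table~\ref{tab}). Our contributions are the following.

\begin{itemize}
\item We give a sampling algorithm, \texttt{MOR-TS}. With weights drawn from any fixed distribution, its utility regret and effective Pareto regret match the single-objective minimax rate and do not depend on $L$ at all. The bound is $\widetilde O(d^{3/4}\sqrt T)$ for polynomially many arms and never exceeds $O(d\sqrt T\log(eT))$. Adversarial weights cost at most a factor $\widetilde O(L^{1/4})$ more (Theorem~\ref{thm:ts}).

\item We give a deterministic algorithm, \texttt{MOR-Front}, that announces a front. Its regret is $\widetilde O(\sqrt{dT}\min\{(KL)^{1/4},\sqrt d\})$ under \emph{every} rule for selecting from that front, including the uniform rule of \cite{park} (Theorem~\ref{thm:front}).

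\item We prove that the factor $L^{1/4}$ is necessary, even though all $L$ rewards are observed and even if the weights are known in advance (Theorem~\ref{thm:lower}). For bounded $K$ and announced weights, the optimal rate is attained in polynomial time (Proposition~\ref{prop:fast}).

\item We show that \texttt{MOL-TS} can have Pareto regret $\Omega(T/\log T)$ with $d=L=2$ (Proposition~\ref{prop:fail}). A change of algorithm is thus needed even to recover the bound stated in \cite{park}.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
How the trade-off is chosen & From earlier methods & This paper (tight)\\
\midrule
Weights drawn by the learner & $\min\{K^{1/4}\sqrt{dLT},\,d\sqrt T\}$ & $K^{1/4}\sqrt{dT}$\\
Weights announced by an adversary & $\min\{K^{1/4}\sqrt{dLT},\,d\sqrt T\}$ & $(KL)^{1/4}\sqrt{dT}$\\
Hidden utility, after seeing the front & $d\sqrt T$ & $(KL)^{1/4}\sqrt{dT}$\\
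\bottomrule
\end{tabular}
\caption{Utility regret up to logarithmic factors, for $K\le d$, $KL\le d^2$ and $T\gtrsim d^2$.}
\label{tab}
\end{table}

\section{Related works}

Pareto regret goes back to Drugan and Now\'e \cite{drugan}. Lu et al.\ \cite{lu} obtained $\widetilde O(d\sqrt T)$ for generalized linear rewards, and Xu and Klabjan \cite{xu} treated stochastic and adversarial multi-armed problems. Paria et al.\ \cite{paria} used random scalarizations to explore a front in a Bayesian setting. Adversarial preferences were studied by Wu et al.\ \cite{wu} in tabular reinforcement learning, and hidden preferences by Cao et al.\ \cite{cao} in multi-armed bandits. These works do not determine the dependence on $L$ under adaptive linear contexts.

For one objective, linear Thompson Sampling has regret $\widetilde O(d^{3/2}\sqrt T)$ \cite{agrawal,abeille}. SquareCB \cite{foster} and Feel-Good Thompson Sampling \cite{zhang} achieve $\widetilde O(\sqrt{dKT})$. The closest work is that of Jin \cite{jin}, who found the minimax rate for adaptive action sets. We take three ideas from that paper: experts that repair a ridge estimate, charging confidence widths to the played arm, and a lower bound that hides one informative arm among Gaussian decoys. For $L=1$, the rates in Theorems~\ref{thm:ts} and~\ref{thm:lower} are already in \cite{jin}. We prove in full the versions of these tools that we need.

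The update of \texttt{MOR-TS} is of EXP4 type \cite{auer}, with a leverage bonus as in \cite{zimmert,jin}. Using one sampling distribution to train the learners of all weight vectors is the cross-learning idea of Balseiro et al.\ \cite{balseiro}. Jin's algorithms rely on importance weighting, which is unavailable when someone else picks the arm. \texttt{MOR-Front} therefore uses a different update, which to our knowledge is new. It combines pairwise tests, in the spirit of Birg\'e \cite{birge}, with a reward for models that the current intervals fail to cover. Related rewards appear in \cite{zhang} and in deterministic apple tasting \cite{chase}.

\section{Preliminaries}

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, $\|x\|_V^2=x^\top Vx$ and $z_+=\max\{z,0\}$. The probability simplex in $\R^L$ is $\Sc^L$, the $j$th basis vector is $e_j$, and $\clip$ is the projection onto $[-1,1]$. Vectors indexed by objectives are bold, and inequalities between them are coordinatewise. The pseudoinverse of $S$ is $S^+$. Our algorithms break ties by the smallest index. Throughout,
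\[
\kappa=\min\{K,d\},\qquad \Gamma=d\log(eT).
\]

\subsection{Problem settings}

The arm set $\Ac$ has $K\ge2$ elements. The unknown matrix $\Theta\in\R^{d\times L}$ has columns $\theta^{(1)},\dots,\theta^{(L)}$. In round $t$ an adversary, who knows $\Theta$ and the past, reveals contexts $(x_{t,a})_{a\in\Ac}$. Arm $a$ has mean reward vector $\mub_{t,a}=\Theta^\top x_{t,a}$. An arm $a_t$ is played, and the learner observes $\rb_t=\mub_{t,a_t}+\xib_t$. We set
\[
x_t=x_{t,a_t},\qquad V_t=I+\sum_{s<t}x_sx_s^\top,\qquad \sigma_{t,a}=\|x_{t,a}\|_{V_t^{-1}}.
\]

\subsection{Pareto optimality and effective Pareto optimality}

A \emph{table} assigns a vector in $\R^L$ to each arm. A vector $\mathbf y$ is dominated by $\mathbf z$ if $\mathbf y\le\mathbf z$ and $\mathbf y\ne\mathbf z$. The \emph{Pareto front} of a table consists of the arms whose vectors are dominated by no vector in the table. Its \emph{effective Pareto front} consists of those dominated by no convex combination of these vectors.

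\begin{definition}[Pareto regrets \cite{drugan,park}]
The Pareto regret and the effective Pareto regret are
\[
PR(T)=\sum_{t=1}^T\max_a\min_\ell\big(\mu^{(\ell)}_{t,a}-\mu^{(\ell)}_{t,a_t}\big),\qquad
EPR(T)=\sum_{t=1}^T\max_{\beta\in\Sc^K}\min_\ell\Big(\sum_a\beta_a\mu^{(\ell)}_{t,a}-\mu^{(\ell)}_{t,a_t}\Big).
\]
\end{definition}

\subsection{Utility regret}

\begin{definition}[Utility regret]
A utility is a function $U:\R^L\to\R$ that is nondecreasing in each coordinate and $1$-Lipschitz for $\|\cdot\|_\infty$. Given utilities $U_1,\dots,U_T$,
\[
UR(T)=\sum_{t=1}^T\Big(\max_aU_t(\mub_{t,a})-U_t(\mub_{t,a_t})\Big).
\]
\end{definition}

A weight vector $\wb\in\Sc^L$ defines the utility $\mathbf y\mapsto\wb^\top\mathbf y$. Since a minimum is at most a weighted average,
\begin{equation}\label{eq:dom}
PR(T)\le EPR(T)\le UR(T)\qquad\text{for every sequence of weights }\wb_t\in\Sc^L.
\end{equation}

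We use two protocols.

\paragraph{Weight protocol of order $J$.}
Let $\pi$ be a known distribution on $L\times J$ matrices with columns in $\Sc^L$. Together with the contexts, the adversary announces $\vb_t\in\Sc^J$. The learner then draws $B_t\sim\pi$, independently of everything so far, and chooses $a_t$. The utility is given by $\wb_t=B_t\vb_t$. There are two main cases. For $J=1$, the learner draws its weights from a fixed distribution on $\Sc^L$, for instance the uniform one. For $J=L$ and $B_t=I$, the adversary chooses the weights.

\paragraph{Front protocol.}
After seeing the contexts, the learner announces a table $(\tilde\mub_{t,a})_{a\in\Ac}$. A user, who may know $\Theta$ and the past, then chooses a utility $U_t$ and plays any $a_t\in\arg\max_aU_t(\tilde\mub_{t,a})$. The learner observes $a_t$ and $\rb_t$, but not $U_t$.

\section{Algorithms: \texttt{MOR-TS} and \texttt{MOR-Front}}

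\subsection{Multi-objective repair models}

Both algorithms keep a distribution over repaired ridge estimates, a vector version of the experts in \cite{jin}. Fix $\rho>0$ and an $L\times J$ matrix $B$ with columns in $\Sc^L$. A \emph{script} $h$ is a finite word over the alphabet $[T]\times\Ac\times[J]\times\{\pm1\}$, which has $n=2KJT$ letters. Its length is $|h|$. For $j\in[J]$ define
\begin{equation}\label{eq:script}
\theta_t^{B,h,j}=V_t^{-1}\Bigg(\sum_{s<t}x_s\,\rb_s^\top Be_j+\rho\sum_{(s,a,j,\epsilon)\in h:\ s\le t}\epsilon\,\frac{x_{s,a}}{\sigma_{s,a}}\Bigg),
\qquad
\fb^{B,h}_{t,a}=\Big(\clip\big(x_{t,a}^\top\theta_t^{B,h,j}\big)\Big)_{j\in[J]}.
\end{equation}
The second sum runs, with multiplicity, over the letters whose third entry is $j$, and $0/0=0$. The vector $\fb^{B,h}_{t,a}$ is a prediction of $B^\top\mub_{t,a}$.

For $k\in[K]$ let
\begin{equation}\label{eq:rho}
\rho(k,J)=\min\Big\{\big(kJ\log(2KJT)\big)^{1/4},\ 1+\sqrt{\Gamma+2\log(JT)}\Big\}\ \ge1 .
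\end{equation}
If the first term attains the minimum, we are in the \emph{repair regime} and use the prior $q_1(h)=(1-1/n)\,n^{-2|h|}$. Otherwise we are in the \emph{confidence regime}, and $q_1$ is the point mass on the empty script. In that regime both algorithms reduce to upper confidence bound rules.

\subsection{Sampling one model per round}

\texttt{MOR-TS} works in the weight protocol. It is Thompson Sampling in the broad sense that it draws one model and plays the arm that model recommends. The sampling distribution is given by exponential weights and is not a Bayesian posterior. Every observation updates $q^B$ for all $B$, including those that were not drawn.

\begin{algorithm}[h]
\caption{\texttt{MOR-TS}}
\begin{algorithmic}
\State \textbf{Initialize:} $\rho=\rho(\kappa,J)$, \ $\eta=\frac{\rho}{7\kappa}\sqrt{\Gamma/T}$, \ $q_1^B=q_1$ for all $B$
\For{$t=1,\dots,T$}
\State Let $a_t^{B,h}=\arg\max_a\{\vb_t^\top\fb_{t,a}^{B,h}+\rho\sigma_{t,a}\}$
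\State Draw $B_t\sim\pi$ and $h_t\sim q_t^{B_t}$, play $a_t=a_t^{B_t,h_t}$, observe $\rb_t$
\State For all $B$, set $q_{t+1}^B(h)\propto q_t^B(h)\exp\big(g_t^B(a_t^{B,h})\big)$ using \eqref{eq:gain}
\EndFor
\end{algorithmic}
\end{algorithm}

Let $p_t$ be the distribution of $a_t$ over the draw of \emph{both} $B_t$ and $h_t$, and let $S_t=\sum_ap_t(a)x_{t,a}x_{t,a}^\top$. Put $\lambda_{t,a}=x_{t,a}^\top S_t^+x_{t,a}$ if $x_{t,a}$ lies in the range of $S_t$, and $\lambda_{t,a}=\infty$ otherwise. With $b_{t,a}=\min\{2,2\rho\sigma_{t,a}\}$, the gain is
\begin{equation}\label{eq:gain}
g_t^B(a)=
\begin{cases}
\clip\big(\eta\,(x_{t,a}^\top S_t^+x_t)\,(\rb_t^\top B\vb_t)\big)+\eta b_{t,a}+2\eta^2\lambda_{t,a},&\eta\lambda_{t,a}\le1,\\
\eta,&\eta\lambda_{t,a}>1.
\end{cases}
\end{equation}

\subsection{Announcing a front}

\texttt{MOR-Front} works in the front protocol. It uses $J=L$ and $B=I$, and we drop $B$ from the notation. Its table is the mean prediction plus a bonus that measures disagreement among scripts:
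\begin{equation}\label{eq:table}
\begin{gathered}
\bar\fb_{t,a}=\sum_hq_t(h)\fb^h_{t,a},\qquad
Z_{t,a}(h)=\big(\|\fb^h_{t,a}-\bar\fb_{t,a}\|_\infty-4\rho\sigma_{t,a}\big)_+,\qquad
D_{t,a}=\sum_hq_t(h)Z_{t,a}(h)^2,\\
\tilde\mub_{t,a}=\bar\fb_{t,a}+\big(5\rho\sigma_{t,a}+D_{t,a}/\eta\big)\one .
\end{gathered}
\end{equation}

After the arm is played, each pair of scripts is tested on the objective where the two disagree most. For $\mathbf z\in\R^L$ let $\ell$ be the first index with $|z^{(\ell)}|=\|\mathbf z\|_\infty$, and put
\[
\phi_t(\mathbf z)=\operatorname{sign}(z^{(\ell)})\,\big(\|\mathbf z\|_\infty-2\rho\sigma_{t,a_t}\big)_+\,e_\ell .
\]
Writing $\fb^h=\fb^h_{t,a_t}$, define
\begin{equation}\label{eq:tests}
\begin{gathered}
\psi_t(h)=\sum_{h'}q_t(h')\,\phi_t(\fb^h-\fb^{h'})^\top\Big(\rb_t-\frac{\fb^h+\fb^{h'}}2\Big),\\
Q_t(h)=\sum_{h'}q_t(h')\,\|\phi_t(\fb^h-\fb^{h'})\|_1^2,\qquad
u_t(h)=\max_a\big(Z_{t,a}(h)-D_{t,a}/\eta\big)_+ .
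\end{gathered}
\end{equation}
Here $\psi_t$ is the test score and $Q_t$ bounds its variance. The term $u_t$ rewards a script whose prediction for some arm, played or not, is too far from the mean to be covered by the bonus.

\begin{algorithm}[h]
\caption{\texttt{MOR-Front}}
\begin{algorithmic}
\State \textbf{Initialize:} $\rho=\rho(K,L)$, \ $\eta=\frac{20\rho}{K}\sqrt{\Gamma/T}$, \ $\gamma=\frac1{20}$, \ prior $q_1$
\For{$t=1,\dots,T$}
\State Announce the table \eqref{eq:table}, observe $a_t$ and $\rb_t$
\State Set $q_{t+1}(h)\propto q_t(h)\exp\big(\gamma[\psi_t(h)-Q_t(h)/4+\eta u_t(h)]\big)$ using \eqref{eq:tests}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret analysis}

We first state the assumptions and explain why playing from a sampled front is delicate. We then give the lemma behind the exponent $1/4$, followed by the upper and lower bounds.

\subsection{Assumptions}

Let $\Gc_t$ contain everything up to and including the contexts of round $t$ (and $\vb_t$). Let $\Fc_t\supseteq\Gc_t$ contain everything up to and including the choice of $a_t$. The following are the assumptions of \cite{park}, and they are in force throughout.

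\begin{assumption}[Boundedness]\label{as:1}
$\|x_{t,a}\|\le1$ and $\|\theta^{(\ell)}\|\le1$ for all $t,a,\ell$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{as:2}
$\E[\exp(z\xi_t^{(\ell)})\mid\Fc_t]\le e^{z^2/2}$ for all $z\in\R$ and all $t,\ell$.
\end{assumption}

The noise may be arbitrarily dependent across objectives. If it is $R$-sub-Gaussian with $R>1$, dividing the rewards by $R$ multiplies our upper bounds by $R$.

\subsection{Challenges in playing from a sampled front}

The analysis in \cite{park} shows that a \emph{fixed} arm is optimistic in all objectives with constant probability. It then applies this to the best arm for $\wb_t$. But $\wb_t$ is determined after the parameters are sampled, so that arm is not fixed. The difficulty lies in the algorithm as well as in the proof.

Recall that \texttt{MOL-TS} draws $M$ parameters per objective from $\mathcal N(\hat\theta_t^{(\ell)},c_t^2V_t^{-1})$, where $\hat\theta^{(\ell)}_t$ is the ridge estimate. It scores each arm in each objective by the largest of the $M$ sampled rewards, and plays uniformly from the effective Pareto front of this table. With $R=1$ and unit regularization, the prescribed scale is $c_t=1+\sqrt{d\log(L(1+(t-1)/d)/\delta)}$. For $L=2$ the prescribed number of samples is $M=6$.

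\begin{proposition}[Failure of \texttt{MOL-TS}]\label{prop:fail}
For every $M\ge1$ there is $c_M>0$ with the following property. For all large even $T$ and all $\delta\in[T^{-2},1)$, there is an instance with $d=L=2$, $K=2T+1$ and a fixed context sequence on which \texttt{MOL-TS} has
\[
\E[EPR(T)]\ge\E[PR(T)]\ge c_MT/\log T .
\]
\end{proposition}

The proof is in Appendix~\ref{app:fail}. A good but unexplored arm enters the front when its sample is optimistic. It shares the front with many other arms, so it is rarely played. When its sample is pessimistic, the many arms it dominates enter the front and are played often.

\subsection{Why the fourth root of $L$?}

Call a script $h$ \emph{accurate} for $B$ if
\begin{equation}\label{eq:acc}
\|\fb^{B,h}_{t,a}-B^\top\mub_{t,a}\|_\infty\le\rho\sigma_{t,a}\qquad\text{for all }t\in[T],\ a\in\Ac .
\end{equation}

\begin{lemma}[A short accurate script]\label{lem:script}
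Let $\rho=\rho(k,J)$ be in the repair regime. For every $B$ and every way of choosing arms, there is a random accurate script $h^*$ with
\[
\E\log\frac1{q_1(h^*)}\le H:=\frac{5\Gamma\rho^2}{k}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:script}, shows that about $Jd/\rho^2$ repairs suffice. Learning which script is accurate then costs about $\sqrt{kT\cdot Jd}/\rho$. The remaining error $\rho\sigma_{t,a_t}$ costs about $\rho\sqrt{dT}$ in total. This second cost does not grow with $J$, because all objectives share the matrix $V_t$. The two costs balance at $\rho\approx(kJ)^{1/4}$. The reduction to features $\wb_t\otimes x_{t,a}$ discards this sharing, and so pays $\sqrt L$.

\subsection{Worst-case regret bounds}

\begin{theorem}[Regret of \texttt{MOR-TS}]\label{thm:ts}
In the weight protocol of order $J$, for every $\pi$ and every adversary,
\[
\E[UR(T)]\le81\,\rho(\kappa,J)\sqrt{dT\log(eT)} .
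\]
\end{theorem}

\begin{theorem}[Regret of \texttt{MOR-Front}]\label{thm:front}
In the front protocol, for every adversary and every user,
\[
\E[UR(T)]\le815\,\rho(K,L)\sqrt{dT\log(eT)} .
\]
\end{theorem}

\begin{corollary}[Pareto regrets]\label{cor}
\textup{(a)} With weights drawn from any fixed distribution on $\Sc^L$, \texttt{MOR-TS} satisfies
\[
\E[PR(T)]\le\E[EPR(T)]\le81\min\Big\{\big(\kappa\log(2KT)\big)^{1/4},\,3\sqrt{d\log(eT)}\Big\}\sqrt{dT\log(eT)} .
\]
\textup{(b)} If $a_t$ is selected by any rule from the effective Pareto front of the table of \texttt{MOR-Front}, the bound of Theorem~\ref{thm:front} holds for $\E[EPR(T)]$. If it is selected by any rule from the Pareto front of the table, the bound holds for $\E[PR(T)]$.
\end{corollary}

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds for all $d,L\ge1$, $K\ge2$ and $T\ge Cd^2$. There is a fixed sequence $\wb_1,\dots,\wb_T\in\{e_1,\dots,e_L\}$ such that every algorithm, even one that knows this sequence, has
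\[
\E[UR(T)]\ge c\sqrt{dT}\,\min\big\{(\kappa L)^{1/4},\sqrt d\big\}
\]
for some $\Theta$ and some adversary satisfying Assumptions~\ref{as:1} and~\ref{as:2}.
\end{theorem}

\begin{proposition}[Polynomial time]\label{prop:fast}
For weights announced by an adversary, there is an algorithm using $O(Ld^2+KLd)$ arithmetic operations per round with
\[
\E[UR(T)]\le13\,L^{1/4}\sqrt{KdT\log(eT)} .
\]
\end{proposition}

\paragraph{Discussion of the bounds.}
Corollary~\ref{cor}(a) improves the rate stated in \cite{park} by a factor $\sqrt d$ for every $K$, by $d^{3/4}$ for polynomially many arms, and by $d$ for bounded $K$, up to logarithms. It also removes all dependence on $L$. If all objectives have the same parameter and the same noise, $PR(T)$ is the single-objective regret. So Theorem~\ref{thm:lower} with $L=1$, or \cite{jin}, shows that this rate is optimal.

For adversarial weights, Theorem~\ref{thm:ts} with $J=L$ matches Theorem~\ref{thm:lower} for all $d,K,L$ and $T\ge Cd^2$, up to factors logarithmic in $K,L,T$. In particular, two arms and $d^2$ objectives already force regret of order $d\sqrt T$.

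Theorem~\ref{thm:lower} also applies to the front protocol, since a table and a weight vector determine an arm. Hence Theorem~\ref{thm:front} is optimal up to logarithms whenever $K\le d$ or $\kappa L\ge d^2$. In this range, utilities that are hidden, nonlinear and chosen after the table is announced are no harder than a known schedule of single objectives.

The upper bounds are proved in Appendix~\ref{app:upper}, the lower bound in Appendix~\ref{app:lower}, and Proposition~\ref{prop:fast} in Appendix~\ref{app:fast}. Appendix~\ref{app:tools} collects the standard facts (T1)--(T7) that they use.

\section{Discussions}

Under adaptive contexts, the cost of many objectives depends on who chooses the trade-off. There is no cost when the learner samples it from a fixed distribution. When an adversary chooses it, the cost is a factor $L^{1/4}$, until the regret reaches $d\sqrt T$.

Our results are theoretical and we report no experiments. Like the algorithms of \cite{jin}, \texttt{MOR-TS} and \texttt{MOR-Front} are not computationally efficient in the repair regime. Proposition~\ref{prop:fast} is efficient but loses a factor $K^{1/4}$ for $K\le d$. In the front protocol with $K>d$ and $L<d$, our upper bound has $K$ where the lower bound has $d$, and we do not know which is correct.

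\begin{thebibliography}{99}\small
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{abe} N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{abeille} M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
\bibitem{agrawal} S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{balseiro} S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider. Contextual bandits with cross-learning. NeurIPS, 2019.
\bibitem{birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincar\'e Probab. Statist., 2006.
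\bibitem{cao} L. Cao, M. Shi, N. Shroff. Provably efficient multi-objective bandit algorithms under preference-centric customization. arXiv:2502.13457, 2025.
\bibitem{chase} Z. Chase, I. Mehalel. Deterministic apple tasting. arXiv preprint, 2024.
\bibitem{davidson} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol.~1, 2001.
\bibitem{drugan} M. Drugan, A. Now\'e. Designing multi-objective multi-armed bandits algorithms: a study. IJCNN, 2013.
\bibitem{foster} D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{jin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{laurent} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
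\bibitem{lu} S. Lu, G. Wang, Y. Hu, L. Zhang. Multi-objective generalized linear bandits. IJCAI, 2019.
\bibitem{paria} B. Paria, K. Kandasamy, B. P\'oczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. UAI, 2019.
\bibitem{park} S. Park, H. Ann, M. Oh. Thompson sampling for multi-objective linear contextual bandit. NeurIPS, 2025. arXiv:2512.00930.
\bibitem{wu} J. Wu, V. Braverman, L. Yang. Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.
\bibitem{xu} M. Xu, D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. ICML, 2023.
\bibitem{zhang} T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
\bibitem{zimmert} J. Zimmert, T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.
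\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Let $\theta^{(1)}=(\frac12,\frac12)$ and $\theta^{(2)}=(-\frac12,\frac12)$, and let the noise be zero. Put
\[
z=\sqrt{2\log(8MT)},\qquad \epsilon=\frac1{5c_Tz}.
\]
For fixed $M$ we have $c_Tz=O(\log T)$. In the first $T/2$ rounds every arm has context $e_1$. In each later round, $T$ arms have context $e_1$, $T$ arms have context $0$, and one \emph{special} arm has context $\epsilon e_2$. The special arm has mean $(\epsilon/2,\epsilon/2)$, so playing a zero arm costs Pareto regret $\epsilon/2$.

Consider a round $t>T/2$, and condition on a history in which $\epsilon e_2$ has not been played. Then $V_t=\operatorname{diag}(1+m,1)$ for some $m\ge T/2$, and
\[
\hat\theta_t^{(1)}=-\hat\theta_t^{(2)}=\Big(\frac m{2(m+1)},\,0\Big).
\]
The samples of this round are generated by $4M$ independent standard normal variables. Let $\mathcal B$ be the event that all of them have absolute value at most $z$. Then $\PP(\mathcal B^c)\le8Me^{-z^2/2}=1/T$. On $\mathcal B$ the first coordinates are perturbed by at most $c_Tz\sqrt{2/T}=o(1)$. So for large $T$, on $\mathcal B$:
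\begin{itemize}
\item the $e_1$ arms score at least $1/4$ in objective 1 and at most $-1/4$ in objective 2;
\item the zero arms score $(0,0)$;
\item both scores of the special arm lie in $[-1/5,1/5]$.
\end{itemize}

Suppose a group of arms share one score vector and strictly beat all other arms in some objective. Then the whole group lies in the effective Pareto front, because any convex combination either equals their vector or is smaller in that objective. On $\mathcal B$ this applies to the $T$ arms with context $e_1$. Hence the special arm is played with probability at most $1/T+\PP(\mathcal B^c)\le2/T$. It stays unplayed throughout the second half with probability at least $(1-2/T)^{T/2}\ge1/4$.

With conditional probability at least $2^{-M}-1/T$, the event $\mathcal B$ holds and all $M$ samples for objective 2 have a negative second coordinate. The zero arms then strictly beat all other arms in objective 2. They all lie in the front, and one of them is played with probability at least $T/(2T+1)\ge1/3$. Summing over the second half,
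\[
\E[PR(T)]\ge\frac T2\cdot\frac14\cdot\frac{2^{-M}-1/T}3\cdot\frac\epsilon2\ \ge\ \frac{c_MT}{\log T}.
\]
\qed

\section{Analysis of \texttt{MOR-TS} and \texttt{MOR-Front}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:script}}\label{app:script}

We apply Jin's repair argument to each column of $\Theta B$, in expectation. The script $h^*$ is built over time, starting from the empty word. Fix $j\in[J]$ and let $\theta=\Theta Be_j$, so $\|\theta\|\le1$. Let $\vartheta$ denote the estimate \eqref{eq:script} for column $j$ under the letters appended so far.

In round $t$, as long as some arm has $|x_{t,a}^\top(\theta-\vartheta)|>\rho\sigma_{t,a}$, append the letter $(t,a,j,\epsilon)$ with $\epsilon$ the sign of $x_{t,a}^\top(\theta-\vartheta)$. This adds $\epsilon\rho V_t^{-1}x_{t,a}/\sigma_{t,a}$ to $\vartheta$ and leaves earlier rounds and other columns unchanged. It changes the potential $\|\vartheta-\theta\|_{V_t}^2$ by
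\[
-2\rho\,\frac{|x_{t,a}^\top(\theta-\vartheta)|}{\sigma_{t,a}}+\rho^2<-\rho^2 .
\]
So the loop stops. Clipping does not increase errors, and therefore the final script is accurate.

The potential starts at $\|\theta\|^2\le1$. Between rounds, the error $e=\vartheta-\theta$ becomes $e'$ with $V_{t+1}e'=V_te+x_t\,\xib_t^\top Be_j$. By (T2) the noise $\xib_t^\top Be_j$ is conditionally centered with variance at most $1$. By (T3) this step raises the potential by at most $\|x_t\|^2_{V_{t+1}^{-1}}$ in conditional expectation. By (T1) these terms sum to at most $\Gamma$. The potential is nonnegative, so the expected number of letters for column $j$ is at most $(1+\Gamma)/\rho^2$.

Thus $\E|h^*|\le2J\Gamma/\rho^2$. Since $\rho^4=kJ\log n$ and $2/n\le1/k$,
\[
\E\log\frac1{q_1(h^*)}\le\frac2n+2\log n\cdot\frac{2J\Gamma}{\rho^2}\le\frac1k+\frac{4\Gamma\rho^2}k\le H .
\]
\qed

\medskip
The script $h^*$ depends on the whole trajectory. The following standard device lets us compare with it.

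\begin{lemma}\label{lem:select}
In the setting of Lemma~\ref{lem:script}, let $G(h)$ and $X(h)$ be random variables with $\E e^{X(h)}\le1$ for every fixed $h$. Put $W=\sum_hq_1(h)e^{G(h)}$. Then
\[
\E[G(h^*)+X(h^*)]\le2H+\E\log W .
\]
\end{lemma}

\begin{proof}
We have $G(h^*)\le\log\frac1{q_1(h^*)}+\log W$ and $X(h^*)\le\log\frac1{q_1(h^*)}+\log\sum_hq_1(h)e^{X(h)}$. By Jensen's inequality the last logarithm has nonpositive expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ts}}

The regret of one round is at most $2$. If $\eta>1/7$ then $\rho\sqrt{\Gamma T}>T$ and there is nothing to prove. Assume $\eta\le1/7$.

\paragraph{Confidence regime.}
Fix $B$ and apply (T4) to the $J$ columns of $\Theta B$, with $\delta=1/(JT)$. The empty script satisfies \eqref{eq:acc} at round $t$ with probability at least $1-1/T$. This event is determined by $B$ and $\Gc_t$, and $B_t$ is independent of $\Gc_t$. So the same probability bound holds for $B=B_t$. On that event the regret of round $t$ is at most $2\rho\sigma_{t,a_t}$. By (T1), $\E[UR(T)]\le2\rho\sqrt{2\Gamma T}+2$, which suffices.

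\paragraph{Repair regime: moments of the gain.}
Fix $B$ and let $m_{t,a}=(B\vb_t)^\top\mub_{t,a}\in[-1,1]$. Define
\[
\underline m_{t,a}=\min\{1,\,m_{t,a}+b_{t,a}\},\qquad
\overline m_{t,a}=m_{t,a}+b_{t,a}+4\min\{1,\eta\lambda_{t,a}\}\in[-1,7].
\]
We claim that for every arm $a$,
\begin{equation}\label{eq:mgf}
\E\big[e^{-g_t^B(a)}\mid\Gc_t\big]\le e^{-\eta\underline m_{t,a}},\qquad
\E\big[e^{g_t^B(a)}\mid\Gc_t\big]\le e^{\eta\overline m_{t,a}} .
\end{equation}
If $\eta\lambda_{t,a}>1$, this holds because $g_t^B(a)=\eta$ and $\underline m_{t,a}\le1\le\overline m_{t,a}$.

Otherwise let $Y=\eta(x_{t,a}^\top S_t^+x_t)(\rb_t^\top B\vb_t)$. We have $\E[x_tx_t^\top\mid\Gc_t]=S_t$, the vector $x_{t,a}$ is in the range of $S_t$, and $\E[(\rb_t^\top B\vb_t)^2\mid\Fc_t]\le2$. Therefore
\[
\E[Y\mid\Gc_t]=\eta m_{t,a},\qquad \E[Y^2\mid\Gc_t]\le2\eta^2\lambda_{t,a}.
\]
The inequality $e^{\clip(y)}\le1+y+y^2$ holds for all real $y$. It gives
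\[
\E\big[e^{\pm\clip(Y)}\mid\Gc_t\big]\le\exp\big(\pm\eta m_{t,a}+2\eta^2\lambda_{t,a}\big),
\]
and \eqref{eq:mgf} follows from \eqref{eq:gain}.

\paragraph{Comparison with the accurate script.}
Let $h^*$ be given by Lemma~\ref{lem:script} for this $B$, with $k=\kappa$, and let $a=a_t^{B,h^*}$. By accuracy and the choice of $a$,
\[
\max_{a'}m_{t,a'}\le\vb_t^\top\fb^{B,h^*}_{t,a}+\rho\sigma_{t,a}\le m_{t,a}+2\rho\sigma_{t,a}.
\]
Also $\max_{a'}m_{t,a'}\le1\le m_{t,a}+2$. Hence $\max_{a'}m_{t,a'}\le\underline m_{t,a}$.

Apply Lemma~\ref{lem:select} with
\[
G(h)=\sum_tg_t^B(a_t^{B,h}),\qquad X(h)=\eta\sum_t\underline m_{t,a_t^{B,h}}-G(h).
\]
Its hypothesis follows from the first bound in \eqref{eq:mgf}. We obtain
\[
\eta\,\E\sum_t\max_am_{t,a}\le2H+\E\log W,\qquad W=\prod_t\sum_hq_t^B(h)\,e^{g_t^B(a_t^{B,h})} .
\]
Use Jensen's inequality in each round, the second bound in \eqref{eq:mgf}, and $e^y\le1+y+y^2$ for $|y|\le1$. This gives
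\[
\E\log W\le\eta\,\E\sum_t\sum_hq_t^B(h)\,\overline m_{t,a_t^{B,h}}+49\eta^2T .
\]

\paragraph{Averaging over $B$.}
Combine the last two displays and integrate over $B\sim\pi$. Given $\Gc_t$, the pair $(B_t,h_t)$ has law $\pi(dB)\,q_t^B(h)$. Hence
\[
\E\sum_t\max_a\wb_t^\top\mub_{t,a}\le\frac{2H}\eta+\E\sum_t\big(\wb_t^\top\mub_{t,a_t}+b_{t,a_t}+4\eta\lambda_{t,a_t}\big)+49\eta T .
\]
Every arm with $p_t(a)>0$ has its context in the range of $S_t$, so $\E[\lambda_{t,a_t}\mid\Gc_t]=\operatorname{rank}S_t\le\kappa$. By (T1),
\[
\E[UR(T)]\le\frac{2H}\eta+53\eta\kappa T+2\rho\sqrt{2\Gamma T}
=\Big(70+\frac{53}7+2\sqrt2\Big)\rho\sqrt{\Gamma T}\le81\rho\sqrt{\Gamma T}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:front}}

If $\eta>1$ then $T<10\rho\sqrt{\Gamma T}$ and the bound is trivial. Assume $\eta\le1$. We first bound the regret of a round by quantities that do not involve the utility.

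\begin{lemma}\label{lem:round}
If $h^*$ is accurate, then for every utility $U$ such that $a_t\in\arg\max_aU(\tilde\mub_{t,a})$,
\[
\max_aU(\mub_{t,a})-U(\mub_{t,a_t})\le10\rho\sigma_{t,a_t}+\frac8\eta Q_t(h^*)+2u_t(h^*).
\]
\end{lemma}

\begin{proof}
Put $u=u_t(h^*)$ and $\beta_a=5\rho\sigma_{t,a}+D_{t,a}/\eta$. For every arm,
\[
\|\mub_{t,a}-\bar\fb_{t,a}\|_\infty\le\rho\sigma_{t,a}+\|\fb^{h^*}_{t,a}-\bar\fb_{t,a}\|_\infty\le5\rho\sigma_{t,a}+Z_{t,a}(h^*)\le\beta_a+u .
\]
So $\mub_{t,a}\le\tilde\mub_{t,a}+u\one$ and $\tilde\mub_{t,a}\le\mub_{t,a}+(2\beta_a+u)\one$. As $U$ is monotone and Lipschitz,
\[
U(\mub_{t,a})\le U(\tilde\mub_{t,a})+u\le U(\tilde\mub_{t,a_t})+u\le U(\mub_{t,a_t})+2\beta_{a_t}+2u .
\]
It remains to show $D_{t,a_t}\le4Q_t(h^*)$. Let $k(h)=(\|\fb^h_{t,a_t}-\fb^{h^*}_{t,a_t}\|_\infty-2\rho\sigma_{t,a_t})_+$ and $\bar k=\sum_hq_t(h)k(h)$. Then $Q_t(h^*)=\sum_hq_t(h)k(h)^2\ge\bar k^2$. By the triangle inequality,
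\[
\|\fb^h_{t,a_t}-\bar\fb_{t,a_t}\|_\infty
\le\|\fb^h_{t,a_t}-\fb^{h^*}_{t,a_t}\|_\infty+\sum_{h'}q_t(h')\|\fb^{h^*}_{t,a_t}-\fb^{h'}_{t,a_t}\|_\infty
\le4\rho\sigma_{t,a_t}+k(h)+\bar k .
\]
Thus $Z_{t,a_t}(h)\le k(h)+\bar k$. Squaring and averaging over $q_t$ finishes the proof.
\end{proof}

\paragraph{Confidence regime.}
By (T4) with $\delta=1/(LT)$, the empty script is accurate with probability at least $1-1/T$. It carries all the mass of $q_t$, so its values of $Q_t$ and $u_t$ are zero. Lemma~\ref{lem:round} and (T1) give $\E[UR(T)]\le10\rho\sqrt{2\Gamma T}+2$, which suffices.

\paragraph{Repair regime: properties of the tests.}
Let $h^*$ be given by Lemma~\ref{lem:script} with $k=K$. Let $m_t(h)$ be $\psi_t(h)$ with $\rb_t$ replaced by $\mub_{t,a_t}$. For fixed $h$, the quantities $m_t(h)$, $Q_t(h)$ and $u_t(h)$ are $\Fc_t$-measurable. They have four properties.

\begin{enumerate}
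\item[(i)] $\sum_hq_t(h)m_t(h)=0$ and $|m_t(h)|\le2\sqrt{Q_t(h)}\le4$.

The first claim holds because $\phi_t$ is odd, so the summand is antisymmetric in $(h,h')$. The second follows from Cauchy--Schwarz, since all means and predictions lie in $[-1,1]$.

\item[(ii)] $\E[e^{z(\psi_t(h)-m_t(h))}\mid\Fc_t]\le e^{z^2Q_t(h)/2}$ for all $z\in\R$.

Indeed $\psi_t(h)-m_t(h)=\mathbf c^\top\xib_t$ with $\mathbf c=\sum_{h'}q_t(h')\phi_t(\fb^h-\fb^{h'})$. Here $\|\mathbf c\|_1^2\le Q_t(h)$, and (T2) applies.

\item[(iii)] $m_t(h^*)\ge Q_t(h^*)/2$.

Let $\mathbf z=\fb^{h^*}-\fb^{h'}$. By accuracy, the summand for $h'$ is
\[
\phi_t(\mathbf z)^\top\big(\mathbf z/2+\mub_{t,a_t}-\fb^{h^*}\big)\ge\|\phi_t(\mathbf z)\|_1\big(\|\mathbf z\|_\infty/2-\rho\sigma_{t,a_t}\big)=\tfrac12\|\phi_t(\mathbf z)\|_1^2 .
\]

\item[(iv)] $0\le u_t(h)\le2$ and $\sum_hq_t(h)u_t(h)\le K\eta/4$.

Bound the maximum over arms by the sum. If $D_{t,a}>0$, the inequality $(z-c)_+\le z^2/(4c)$ with $c=D_{t,a}/\eta$ shows that arm $a$ contributes at most $\eta/4$. If $D_{t,a}=0$, it contributes nothing.
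\end{enumerate}

\paragraph{Growth of the total weight.}
Let $g_t(h)=\gamma[\psi_t(h)-Q_t(h)/4+\eta u_t(h)]$, and omit the argument $h$. For $\gamma=1/20$ we have $\gamma^2/2-\gamma/4\le-4\gamma^2$. By (ii) and (i),
\[
\E[e^{g_t}\mid\Fc_t]\le\exp\big(\gamma m_t-(\gamma m_t)^2+\gamma\eta u_t\big)\le(1+\gamma m_t)\,e^{\gamma\eta u_t}\le1+\gamma m_t+2\gamma\eta u_t .
\]
The second step uses $e^{y-y^2}\le1+y$ for $|y|\le1/2$. The third uses $|\gamma m_t|\le1/5$ and $0\le\gamma\eta u_t\le1/10$.

Average over $q_t$ and use (i) and (iv). For $W=\sum_hq_1(h)e^{\sum_tg_t(h)}=\prod_t\sum_hq_t(h)e^{g_t(h)}$, Jensen's inequality gives
\[
\E\log W\le\gamma K\eta^2T/2 .
\]
All of these bounds are conditional on $\Fc_t$, so they hold however $a_t$ was chosen.

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:select} with
\[
G(h)=\sum_tg_t(h),\qquad X(h)=\sum_t\Big(\gamma\big(m_t(h)-\psi_t(h)\big)-\frac{\gamma^2}2Q_t(h)\Big).
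\]
Its hypothesis follows from (ii). By (iii), and since $\frac12-\frac14-\frac\gamma2\ge\frac15$,
\[
G(h^*)+X(h^*)\ge\gamma\sum_t\Big(\frac{Q_t(h^*)}5+\eta u_t(h^*)\Big).
\]
Therefore
\[
\E\sum_t\Big(\frac{Q_t(h^*)}5+\eta u_t(h^*)\Big)\le40H+\frac{K\eta^2T}2 .
\]
Multiply by $40/\eta$ and use Lemma~\ref{lem:round} and (T1):
\[
\E[UR(T)]\le10\rho\sqrt{2\Gamma T}+\frac{1600H}\eta+20K\eta T=\big(10\sqrt2+400+400\big)\rho\sqrt{\Gamma T}\le815\rho\sqrt{\Gamma T}.
\]
\qed

\subsection{Proof of Corollary~\ref{cor}}

Part (a) follows from Theorem~\ref{thm:ts} with $J=1$, from \eqref{eq:dom}, and from $1+\sqrt{\Gamma+2\log T}\le3\sqrt\Gamma$.

For (b), let $a_t$ lie in the effective Pareto front of the table. The convex hull of the table is then disjoint from $\tilde\mub_{t,a_t}+(0,\infty)^L$. A separating hyperplane has a nonnegative normal, so $a_t$ maximizes $\wb_t^\top\tilde\mub_{t,a}$ for some $\wb_t\in\Sc^L$, as observed in \cite{park}. Now apply Theorem~\ref{thm:front} and \eqref{eq:dom}.

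If $a_t$ lies in the Pareto front of the table, it maximizes the utility $U_t(\mathbf y)=\min_\ell(y^{(\ell)}-\tilde\mu^{(\ell)}_{t,a_t})$ over the table. This utility satisfies $U_t(\mub_{t,a})-U_t(\mub_{t,a_t})\ge\min_\ell(\mu^{(\ell)}_{t,a}-\mu^{(\ell)}_{t,a_t})$. Hence $PR(T)\le UR(T)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Jin's hidden-arm blocks \cite{jin} and let the objectives take turns. The contexts of a block leak information only about the objective of that block. With $L$ objectives the adversary can therefore afford more blocks, each shorter and with a larger gap.

\paragraph{Reductions and prior.}
Replace $L$ by $\min\{L,\lfloor d^2/\kappa\rfloor\}$, giving any remaining objectives zero parameter and zero noise. This changes $\min\{\kappa L,d^2\}$ by a factor of at most $2$. It now suffices to prove a bound $c\varrho\sqrt{dT}$, where $\varrho=(\kappa L)^{1/4}\le\sqrt d$. When we use fewer than $K$ arms, the others are copies of arm 1.

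Let the noise coordinates be independent standard normal variables. Draw the parameters independently as
\[
\theta^{(\ell)}\sim\mathcal N(0,s^2I_d),\qquad s^2=\frac d{36T}.
\]
We bound the regret averaged over this prior, and restore the norm constraint at the end. By conditioning on its random seed, we may take the learner to be deterministic. Let $\varrho_0$ be a large universal constant.

\paragraph{The case $\varrho\le\varrho_0$.}
Use objective 1 in all rounds, and offer the two contexts $\pm e_i$, with $i$ cycling through $[d]$. Each coordinate is observed at most $2T/d=1/(18s^2)$ times. Its posterior mean therefore has variance at most $s^2/19$. The expected regret per round is at least $s\sqrt{2/\pi}-s/\sqrt{19}\ge s/2$. The total is at least $\sqrt{dT}/12\ge\varrho\sqrt{dT}/(12\varrho_0)$.

\paragraph{The case $\varrho>\varrho_0$: construction.}
Now $d\ge\varrho_0^2$ and $\kappa\ge2$. We use $\kappa$ arms. Set
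\[
m=\lceil d/\varrho^2\rceil,\qquad \alpha^2=\frac1{2m},\qquad n_0=\Big\lfloor\frac T{Lm}\Big\rfloor .
\]
Since $d/\varrho^2\le m\le2d/\varrho^2$ and $L=\varrho^4/\kappa$,
\begin{equation}\label{eq:params}
\frac{\varrho^2}4\le\alpha^2d\le\frac{\varrho^2}2,\qquad Lm\le\frac{2d\varrho^2}\kappa\le d^2\le T,\qquad n_0\le\frac{\kappa T}{d\varrho^2}.
\end{equation}
Each objective $\ell$ receives $m$ blocks of $n_0$ rounds, in which $\wb_t=e_\ell$. The blocks cover at least $T/2$ rounds. Leftover rounds have zero contexts and weight $e_1$.

In each block the adversary draws an index $I$ and a matrix $G$. Let $\Hc$ be the history before the block, including the earlier indices and matrices. We verify below that, given $\Hc$, the $L$ parameters are independent and Gaussian. Write $\theta\sim\mathcal N(\bar\theta,\Sigma)$ for the parameter of the current objective, and put $A=\Sigma^{1/2}$ and $z=A^{-1}(\theta-\bar\theta)$.

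Draw $I$ uniformly from $[\kappa]$. Draw $\zeta$ and $(g_a)_{a\ne I}$ independently from $\mathcal N(0,I_d)$, and set
\[
g_I=\alpha z+\sqrt{1-\alpha^2}\,\zeta .
\]
Let $G$ have rows $g_1^\top,\dots,g_\kappa^\top$. Define the event
\[
\mathcal E=\Big\{\|G\|_{\rm op}\le3\sqrt d,\quad (g_i-g_a)^\top Ag_i\ge ds/4\ \text{ for all }a\ne i\Big\},
\]
which is determined by $\Hc$ and $G$. Throughout the block, arm $a$ has context $\bar x_a=g_a/(3\sqrt d)$ if $\mathcal E$ holds, and $\bar x_a=0$ otherwise. All contexts have norm at most $1$.

\paragraph{The posterior stays wide.}
Observing $(I,G)$ amounts to one linear Gaussian observation $g_I$ of $\theta$. It multiplies the precision matrix of $\theta$ by $(1-\alpha^2)^{-1}$ and does not involve the other parameters. Contexts and actions are functions of the augmented history. Each reward vector adds $x_tx_t^\top$ to the precision matrix of every objective. By induction, the posterior is a product of Gaussians, and $\Sigma\preceq s^2I_d$.

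Each objective has only $m$ blocks, and $(1-\alpha^2)^{-m}\le2$. Hence
\[
\tr\Sigma^{-1}\le2\big(d/s^2+T\big)\le4d/s^2 .
\]
By convexity of $y\mapsto y^{-1/2}$, we get $\tr A\ge ds/2$. Also $\|A\|_{\rm op}\le s$.

Let $z'=\sqrt{1-\alpha^2}\,z-\alpha\zeta$. Given $\Hc$ and $I$, the pair $(g_I,z')$ is an orthogonal transformation of the standard Gaussian pair $(z,\zeta)$. Thus
\[
\theta=\theta_0+\alpha Ag_I,\qquad \theta_0:=\bar\theta+\sqrt{1-\alpha^2}\,Az'.
\]
Given $\Hc$, the index $I$, the matrix $G$, the vector $\theta_0$ and the other parameters are independent, and $G$ has independent standard normal entries. In particular $\E\|\theta_0\|^2\le\E\|\theta\|^2=ds^2$.

We next bound $\PP(\mathcal E^c\mid\Hc)$. By (T5), $\|G\|_{\rm op}>3\sqrt d$ has probability at most $e^{-d/2}$. By (T6), $g_i^\top Ag_i<3ds/8$ has probability at most $e^{-d/256}$. Given $g_i$ with $\|g_i\|\le3\sqrt d$, the variable $g_a^\top Ag_i$ is centered Gaussian with variance at most $9ds^2$. It exceeds $ds/8$ with probability at most $e^{-d/1152}$. So for large $\varrho_0$,
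\[
\PP(\mathcal E^c\mid\Hc)\le e^{-d/2}+de^{-d/256}+d^2e^{-d/1152}\le\tfrac12 .
\]

\paragraph{The learner often misses $I$.}
Condition on $\Hc$, $G$, $\theta_0$ and the other parameters, and suppose $\mathcal E$ holds. The index $I$ is still uniform. Let $P_i$ be the law of the block when $I=i$. Let $P_0$ be its law with the same contexts when $\theta$ is replaced by $\theta_0$. By the chain rule and \eqref{eq:params},
\[
\sum_{i=1}^\kappa\mathrm{KL}(P_0\|P_i)=\frac{\alpha^2}2\,\E_{P_0}\sum_{t\in\text{block}}\|GAx_t\|^2\le\frac92\alpha^2d\,s^2n_0\le\frac94\cdot\frac{\kappa Ts^2}d=\frac\kappa{16}.
\]
By Pinsker's and Jensen's inequalities, every round $t$ of the block satisfies
\[
\frac1\kappa\sum_iP_i(a_t=i)\le\frac1\kappa+\sqrt{\frac1{32}}\le\frac34 .
\]
Removing the conditioning, $\PP(\mathcal E,\ a_t\ne I)\ge1/8$.

\paragraph{Regret in a block.}
On $\mathcal E$, each $a\ne I$ has $\alpha(\bar x_I-\bar x_a)^\top Ag_I\ge\alpha\sqrt d\,s/12\ge\varrho s/24$. The regret of round $t$ is thus at least
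\[
(\bar x_I-\bar x_{a_t})^\top\theta\ \ge\ \frac{\varrho s}{24}\,\mathbb I\{\mathcal E,\ a_t\ne I\}-\frac2{3\sqrt d}\max_a|g_a^\top\theta_0| .
\]
Since $G$ is independent of $\theta_0$, we have $\E\max_a|g_a^\top\theta_0|\le s\sqrt{2d\log(2\kappa)}$. Also $\kappa\le\varrho^4$. For large $\varrho_0$, the expected regret of the round is at least
\[
\frac{\varrho s}{192}-s\sqrt{\log(2\varrho^4)}\ge\frac{\varrho s}{400}.
\]
Summing over at least $T/2$ rounds gives $\varrho\sqrt{dT}/4800$.

\paragraph{Restoring the norm constraint.}
In both cases the average regret is at least $c'\varrho\sqrt{dT}$, with $c'>0$ universal. Let $Y=\max_\ell\|\theta^{(\ell)}\|$ and $N=T/d\ge Cd$. We always have $UR(T)\le2TY$. Moreover $\E e^{9N\|\theta^{(\ell)}\|^2}=2^{d/2}$, and $y\le e^{9N(y^2-1)}$ for $y\ge1$. As $L\le d^2$,
\[
\E\big[UR(T)\,\mathbb I\{Y>1\}\big]\le2T\,d^2\,2^{d/2}e^{-9N}\le2\sqrt{dT}\,\sqrt N e^{-7N}.
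\]
For large $C$ this is at most $\frac{c'}2\sqrt{dT}$. So some fixed $\Theta$ with $Y\le1$ has expected regret at least $\frac{c'}2\varrho\sqrt{dT}$. The adversary uses only $\Theta$, the past and its own random draws, so it is admissible. \qed

\section{Proof of Proposition~\ref{prop:fast}}\label{app:fast}

\paragraph{Algorithm.}
Let $\nu=L^{-1/2}$ and $\omega_{t,\ell}=w_t^{(\ell)}+\nu$. For each objective, run the weighted ridge regression
\[
A_{t,\ell}=\nu I+\sum_{s<t}\omega_{s,\ell}\,x_sx_s^\top,\qquad
\check\theta_{t,\ell}=A_{t,\ell}^{-1}\sum_{s<t}\omega_{s,\ell}\,x_sr_s^{(\ell)} .
\]
Predict $\hat y_{t,a}=\sum_\ell w_t^{(\ell)}\clip(x_{t,a}^\top\check\theta_{t,\ell})$. Draw $a_t$ from the distribution in (T7), with $\gamma=\frac13\big(KT/(\Gamma\sqrt L)\big)^{1/2}$. Rank-one updates of the inverses give the stated running time.

\paragraph{Regret.}
Let $\varepsilon_{t,\ell}=x_t^\top(\check\theta_{t,\ell}-\theta^{(\ell)})$ and $\tau_{t,\ell}=\omega_{t,\ell}\|x_t\|^2_{A_{t+1,\ell}^{-1}}\in[0,1)$. Apply (T3) with the context and the noise both multiplied by $\sqrt{\omega_{t,\ell}}$, and sum over $t$:
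\[
\E\sum_t\omega_{t,\ell}(1-\tau_{t,\ell})\varepsilon_{t,\ell}^2\le\nu+\E\sum_t\omega_{t,\ell}\tau_{t,\ell}.
\]
We have $A_{t+1,\ell}\succeq\nu V_{t+1}$ and $\sum_\ell\omega_{t,\ell}^2\le4$. By (T1), $\sum_{t,\ell}\omega_{t,\ell}\tau_{t,\ell}\le4\Gamma/\nu$.

After clipping, the squared error in objective $\ell$ is at most $\min\{\varepsilon_{t,\ell}^2,4\}\le(1-\tau_{t,\ell})\varepsilon_{t,\ell}^2+4\tau_{t,\ell}$. By convexity and $w_t^{(\ell)}\le\omega_{t,\ell}$,
\[
\E\sum_t\big(\hat y_{t,a_t}-\wb_t^\top\mub_{t,a_t}\big)^2\le\nu L+\frac{20\Gamma}\nu\le21\Gamma\sqrt L .
\]
Now (T7) gives $\E[UR(T)]\le2KT/\gamma+21\gamma\Gamma\sqrt L=13L^{1/4}\sqrt{K\Gamma T}$. \qed

\section{Additional technical tools}\label{app:tools}

\paragraph{(T1) Elliptical potential \cite{abbasi}.}
We have $\sum_t\|x_t\|^2_{V_{t+1}^{-1}}\le\log\det V_{T+1}\le\Gamma$ and $\sum_t\sigma_{t,a_t}\le\sqrt{2\Gamma T}$. Indeed, with $\sigma=\sigma_{t,a_t}\le1$, the $t$th term of the first sum equals $\sigma^2/(1+\sigma^2)$. It lies between $\sigma^2/2$ and $\log(1+\sigma^2)=\log(\det V_{t+1}/\det V_t)$.

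\paragraph{(T2) Combinations of noise coordinates.}
If $\mathbf c$ is $\Fc_t$-measurable, then $\E[e^{\mathbf c^\top\xib_t}\mid\Fc_t]\le e^{\|\mathbf c\|_1^2/2}$. This follows from convexity of the exponential, with weights $|c^{(\ell)}|/\|\mathbf c\|_1$.

\paragraph{(T3) One ridge step.}
Let $V\succ0$, $V'=V+xx^\top$ and $V'e'=Ve+x\xi$. Put $\varepsilon=x^\top e$ and $\tau=x^\top V'^{-1}x\in[0,1)$. Expanding $e'=e+V'^{-1}x(\xi-\varepsilon)$ gives
\[
\|e'\|_{V'}^2=\|e\|_V^2-(1-\tau)\varepsilon^2+2(1-\tau)\varepsilon\xi+\tau\xi^2 .
\]

\paragraph{(T4) Confidence ellipsoid \cite[Theorem 2]{abbasi}.}
Consider a scalar linear model with $\|\theta\|\le1$ and conditionally $1$-sub-Gaussian noise. With probability at least $1-\delta$, the ridge estimate satisfies $\|\hat\theta_t-\theta\|_{V_t}\le1+\sqrt{\log\det V_t+2\log(1/\delta)}$ for all $t$.

\paragraph{(T5) Gaussian matrices \cite{davidson}.}
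A $k\times d$ matrix $G$ with independent standard normal entries satisfies $\PP(\|G\|_{\rm op}>\sqrt k+\sqrt d+y)\le e^{-y^2/2}$ for $y\ge0$.

\paragraph{(T6) Gaussian quadratic forms \cite[Lemma 1]{laurent}.}
For $A\succeq0$, $g\sim\mathcal N(0,I_d)$ and $y>0$, we have $\PP(g^\top Ag<\tr A-2\|A\|_F\sqrt y)\le e^{-y}$.

\paragraph{(T7) Inverse gap weighting \cite{abe,foster}.}
Let $y,\hat y\in\R^K$, $\gamma>0$, $b=\arg\max_a\hat y_a$ and $\Delta_a=\hat y_b-\hat y_a$. Set $p_a=1/(K+\gamma\Delta_a)$ for $a\ne b$, and give $b$ the remaining mass. Then
\[
\max_ay_a-\sum_ap_ay_a\le\frac{2K}\gamma+\gamma E,\qquad E:=\sum_ap_a(\hat y_a-y_a)^2 .
\]
To verify this form, let $a^*$ maximize $y$ and write the left side as
\[
\sum_ap_a\Delta_a+\sum_ap_a(\hat y_a-y_a)+\big(y_{a^*}-\hat y_{a^*}-\Delta_{a^*}\big).
\]
The first term is at most $K/\gamma$. The second is at most $\frac\gamma2E+\frac1{2\gamma}$. Since $1/p_{a^*}\le K+\gamma\Delta_{a^*}$, the third is at most $\frac\gamma2E+\frac1{2\gamma p_{a^*}}-\Delta_{a^*}\le\frac\gamma2E+\frac K{2\gamma}$.

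\end{document}
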